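# An Inertial Viscosity Algorithm with Linesearch: Strong Convergence without Smoothness and the Optimal Inner Rate for Every Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sae-jia and Suantai proved that a double inertial viscosity algorithm converges strongly to a selected minimizer of $f+g$, provided that $\nabla f$ is uniformly continuous and the linesearch stepsizes stay away from zero. We construct an inertial viscosity algorithm that converges strongly to the same point for every continuous convex $f$, with no assumption on the stepsizes. The outer function may also be nonsmooth. If the subgradients of $f$ have modulus of continuity $\omega$ near the limit, the inner objective gap after $O(n)$ oracle calls is $o(n^{-1/2}\omega(n^{-3/2}))$. The algorithm does not know $\omega$. In particular, it attains $o(n^{-(1+3\nu)/2})$ for every Hölder exponent $\nu\in[0,1]$. For each $\omega$, a lower bound shows that no deterministic first-order method can guarantee a better rate.

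*2020 Mathematics Subject Classification.* 47H05; 65K10; 90C25; 90C60.

*Key words and phrases.* Viscosity approximation; inertial algorithm; linesearch; convex bilevel optimization; strong convergence; lower bound.

## 1. Introduction

A convex model often has many minimizers, and a second criterion is needed to choose among them. Viscosity approximation [1] makes this choice by perturbing a fixed point iteration with a contraction, and it yields convergence in norm. We ask how much regularity this selection requires and how much speed it costs.

Let $\mathcal H$ be a real Hilbert space and let $f,g,\phi$ be convex. The convex bilevel problem is
$$\min_{x\in\Gamma}\phi(x),\qquad \Gamma:=\operatorname*{argmin}_{x\in\mathcal H}h(x),\qquad h:=f+g. \tag{1.1}$$
Its fixed point counterpart, for a contraction $F$ and the metric projection $P_\Gamma$, is to find
$$x^*=P_\Gamma F(x^*). \tag{1.2}$$
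We write $\Delta(x):=h(x)-\min h$ for the inner gap.

For Lipschitz continuous $\nabla f$, Sabach and Shtern [2] solved (1.1) by the viscosity method BiG-SAM, and Shehu, Vuong and Zemkoho [3] added inertia. Using the linesearch of Bello Cruz and Nghia [4] to choose $\alpha_n$ and $\alpha_n'$, Sae-jia and Suantai [5] studied the following scheme.

> **Algorithm 1** (DIVFBAL [5]).
> $$\begin{aligned} w_n&=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),\\ z_n&=\operatorname{prox}_{\alpha_ng}(w_n-\alpha_n\nabla f(w_n)),\\ x_{n+1}&=\gamma_nF(x_n)+(1-\gamma_n)\operatorname{prox}_{\alpha'_ng}(z_n-\alpha'_n\nabla f(z_n)).\end{aligned}$$

Their main result [5, Theorem 3.2] gives strong convergence to the solution of (1.2), without a rate. Besides conditions on the control parameters, it assumes that $\nabla f$ is uniformly continuous and that $\inf_n\alpha_n>0$. The latter assumption is restrictive. For $f(x)=|x|^{3/2}$ and $g=0$ on $\mathbb R$, the linesearch accepts a step from $w\ne0$ only if it preserves the sign of $w$. This forces $\alpha<\frac23|w|^{1/2}$, which tends to zero at the solution.

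Accelerated selection methods are known for Lipschitz gradients. Merchav, Sabach and Teboulle [6] obtained the inner rate $O(n^{-2})$. Shehu [7] recently analysed the following iteration, where $L$ is the Lipschitz constant of $\nabla f$.

> **Algorithm 2** ([7]). For $a\in\mathcal H$, $\alpha>3$, $c>0$ and $0<s<1/L$,
> $$w_n=x_n+\tfrac{n-1}{n+\alpha-1}(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{sg}\big(w_n-s\nabla f(w_n)-\tfrac{sc}{n^2}(w_n-a)\big).$$

He proved that $x_n\to P_\Gamma a$ and $\Delta(x_n)=o(n^{-2})$. Li, He and Xiao [8] reached these conclusions for a related scheme with $a=0$. These two results are the closest to ours. Both concern a quadratic outer function and a globally Lipschitz $\nabla f$. Latafat et al. [9] allow locally Lipschitz gradients and name the Hölder case as a direction for further work. Subgradient methods for nonsmooth bilevel problems are studied in [10].

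For a single objective, Nesterov's universal method [11] has the optimal worst-case complexity in every Hölder class, and general moduli are covered in [12, 13]. These methods do not select a minimizer by an outer criterion. Little-$o$ rates are known for particular classes [14, 15], and Hinder and Jiang [15] give a technique for showing that such rates are tight.

We work under the following hypotheses.

**Assumption 1.1.**

- **(A1)** $f:\mathcal H\to\mathbb R$ is convex and continuous, and $f'(x)\in\partial f(x)$ is an arbitrary selection.
- **(A2)** $g:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $\Gamma\neq\emptyset$.
- **(A3)** $G:\mathcal H\to\mathcal H$ is monotone, $x^*\in\Gamma$, and every sequence with $\Delta(v_n)\to0$ and $\limsup_n\langle Gv_n,v_n-x^*\rangle\le0$ converges strongly to $x^*$.

Condition (A3) says that the outer problem is well posed. It holds for (1.2) with $G=I-F$, and for (1.1) with any continuous strongly convex $\phi$. In finite dimensions it holds for any real-valued convex $\phi$ for which (1.1) has a unique solution (Lemma 2.1). Neither $f'$ nor $G$ has to be continuous or bounded on bounded sets.

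Our main result, Theorem 3.2, gives one algorithm, using no problem constants, whose outputs satisfy
$$y_n\to x^*,\qquad \Delta(y_n)=o\big(n^{-1/2}\omega(n^{-3/2})\big)$$
for every modulus $\omega$ of $f'$ near $x^*$. Thus both assumptions of [5] discussed above can be removed by changing the algorithm. The combination of strong convergence and an optimal rate, obtained in [7, 8] for Lipschitz gradients, then holds at every level of smoothness.

Section 2 collects definitions and auxiliary lemmas. Section 3 contains the algorithms, their analysis and the lower bound. Section 4 applies the results to a classification model, and Section 5 concludes.

## 2. Preliminaries and lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\lambda(r):=r/\omega(r)$ is also nondecreasing. We say that $f'$ *has modulus $\omega$ near $\bar x$* if
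$$\|f'(x)-f'(y)\|\le\omega(\|x-y\|)$$
for all distinct $x,y$ in some ball centred at $\bar x$. We set
$$\rho_n:=n^{-1/2}\omega(n^{-3/2}).$$

The sequence $n^2\rho_n$ is nondecreasing. For $\omega(r)=Lr^\nu$ with $\nu\in[0,1]$, we have $\rho_n=Ln^{-(1+3\nu)/2}$.

We use the following standard facts; see [16].

- **(P1)** A monotone map defined on all of $\mathcal H$ is locally bounded. In particular, $f'$ has a constant modulus near every point.
- **(P2)** The map $\operatorname{prox}_{\alpha g}$ is nonexpansive and takes values in $\operatorname{dom}g$. If $\bar x\in\overline{\operatorname{dom}g}$, then $\operatorname{prox}_{\alpha g}\bar x\to\bar x$ as $\alpha\downarrow0$.
- **(P3)** Let $\Psi$ be convex and $1$-Lipschitz, and let $\widetilde\Psi(x):=\min_y\{\Psi(y)+\|x-y\|^2/(2\delta)\}$. The minimum is attained within distance $\delta$ of $x$. The function $\widetilde\Psi$ is convex, has the same infimum and minimizers as $\Psi$, and satisfies $\Psi-\delta/2\le\widetilde\Psi\le\Psi$. Its gradient is $\delta^{-1}$-Lipschitz and has norm at most $1$.

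**Lemma 2.1.** *Assume (A1) and (A2). Then (A3) holds in each of the following cases.*

1. *$G=I-F$, where $F$ is a $k$-contraction with $k\in[0,1)$, and $x^*$ solves (1.2).*
2. *$Gx\in\partial\phi(x)$, where $\phi:\mathcal H\to\mathbb R$ is continuous and strongly convex, and $x^*$ solves (1.1).*
3. *$Gx\in\partial\phi(x)$, where $\dim\mathcal H<\infty$, $\phi:\mathcal H\to\mathbb R$ is convex, and $x^*$ is the unique solution of (1.1).*

*Proof.* In each case $G$ is monotone. Suppose that $\{v_n\}$ satisfies the two limit conditions in (A3) and that, after passing to a subsequence, $\|v_n-x^*\|\ge\varepsilon>0$.

In case 1,
$$\langle Gv_n,v_n-x^*\rangle\ge(1-k)\|v_n-x^*\|^2+\langle Gx^*,v_n-x^*\rangle.$$
So $\{v_n\}$ is bounded and has a weak cluster point $\bar v$, which lies in $\Gamma$ by weak lower semicontinuity of $h$. It follows that $\langle Gx^*,\bar v-x^*\rangle\le-(1-k)\varepsilon^2$. This contradicts (1.2).

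In cases 2 and 3, the subgradient inequality gives $\limsup_n\phi(v_n)\le\phi(x^*)$. Replace $v_n$ by the point of $[x^*,v_n]$ at distance $\varepsilon$ from $x^*$. By convexity, this preserves both the last inequality and $\Delta(v_n)\to0$. Every weak cluster point then solves (1.1), so $v_n\rightharpoonup x^*$. In case 3 this is impossible. In case 2, with $\sigma>0$ the constant of strong convexity, it gives the contradiction
$$\phi(x^*)\le\liminf_n\phi\big(\tfrac12(v_n+x^*)\big)\le\phi(x^*)-\sigma\varepsilon^2/8.\qquad\square$$

**Lemma 2.2.** *Under Assumption 1.1, let*
$$\psi(x):=\frac{\langle Gx,x-x^*\rangle}{\max\{1,\|Gx\|\}}.$$

1. *There is $K>0$ such that $\psi(x)\ge-K(1+\Delta(x))$ for all $x\in\operatorname{dom}g$.*
2. *For each $\varepsilon>0$ there is $\delta>0$ such that $\psi(x)\ge\delta$ whenever $\Delta(x)\le\delta$ and $\|x-x^*\|\ge\varepsilon$.*

*Proof.* By (A3), for each $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that
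$$\Delta(v)\le\delta_\varepsilon,\quad\|v-x^*\|\ge\varepsilon\quad\Longrightarrow\quad\langle Gv,v-x^*\rangle\ge\delta_\varepsilon. \tag{2.1}$$
Put $P:=\langle Gx,x-x^*\rangle$. For $v=x^*+t(x-x^*)$ with $t\in(0,1]$, convexity and monotonicity give
$$\Delta(v)\le t\Delta(x),\qquad P\ge t^{-1}\langle Gv,v-x^*\rangle. \tag{2.2}$$

For part 1, take $t=\delta_1/(\delta_1+\Delta(x))$. If $\|v-x^*\|\ge1$, then $P>0$ by (2.1) and (2.2). Otherwise
$$\psi(x)\ge-\|x-x^*\|\ge-1/t=-1-\Delta(x)/\delta_1.$$

For part 2, let $\Delta(x)\le\delta_\varepsilon$ and $\|x-x^*\|\ge\varepsilon$. The choice $t=\varepsilon/\|x-x^*\|$ gives
$$P\ge\delta_\varepsilon\|x-x^*\|/\varepsilon\ge\delta_\varepsilon. \tag{2.3}$$
By (P1), there are $r,M>0$ with $\|G(x^*+e)\|\le M$ whenever $\|e\|\le r$. Monotonicity gives $\langle Gx,x-x^*-e\rangle\ge-M(\|x-x^*\|+r)$ for all such $e$. Hence
$$r\|Gx\|\le P+M(\|x-x^*\|+r).$$
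Together with (2.3), this yields $\max\{1,\|Gx\|\}\le C_\varepsilon P$ with $C_\varepsilon$ independent of $x$. Take $\delta=\min\{\delta_\varepsilon,1/C_\varepsilon\}$. $\square$

## 3. Main results

Assumption 1.1 is in force throughout this section. Our linesearch adjusts a single number $\gamma$, which determines the inertia, the viscosity term and the stepsize together. The extrapolation is of FISTA type [17], and the additive tolerance in the test comes from [11].

> **Linesearch 3.1.** **Input:** $x\in\operatorname{dom}g$, $z,b\in\mathcal H$, $A\ge1$ and $\eta,\bar\gamma\in(0,1]$.
>
> For $\gamma=\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots$, compute
> $$A^+=(1+\gamma/2)A,\qquad \alpha=\gamma^2A^+,\qquad u=z-\gamma b,$$
> $$w=(1-\gamma)x+\gamma u,\qquad x^+=\operatorname{prox}_{\alpha g}(w-\alpha f'(w)),$$
> until
> $$f(x^+)\le f(w)+\langle f'(w),x^+-w\rangle+\frac{\|x^+-w\|^2}{2\alpha}+\frac{\gamma\eta}{A^+}. \tag{3.1}$$
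> **Output:** $\mathrm{LS}(x,z,A,b,\eta,\bar\gamma):=(x^+,z^+,A^+,\gamma)$, where $z^+=x+(x^+-x)/\gamma$.

Each tested value of $\gamma$ is a *trial*. A trial costs one subgradient, two values of $f$ and one proximal step.

A *run* starts from $x_0=x_1=z_1\in\operatorname{dom}g$ and $A_1=\gamma_0=1$. Given directions $b_n\in\mathcal H$ and nonincreasing tolerances $\eta_n\in(0,1]$, it iterates
$$(x_{n+1},z_{n+1},A_{n+1},\gamma_n)=\mathrm{LS}\big(x_n,z_n,A_n,b_n,\eta_n,\min\{\gamma_{n-1},n^{-1/2}\}\big). \tag{3.2}$$
We denote the accepted values by $\alpha_n,u_n,w_n$. The sequence $\{\gamma_n\}$ is nonincreasing, and
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nz_{n+1}. \tag{3.3}$$
Eliminating $z_n$ shows the inertial form of the iteration:
$$w_n=x_n+\frac{\gamma_n(1-\gamma_{n-1})}{\gamma_{n-1}}(x_n-x_{n-1})-\gamma_n^2b_n.$$

> **Algorithm 3** (Inertial viscosity algorithm with linesearch).
>
> **Initialization.** Choose $x_1\in\operatorname{dom}g$ and a nonincreasing sequence $\tau_n\to0$ with $n^{-1/2}\le\tau_n\le1$, for example $\tau_n=(1+\ln n)^{-1/2}$. Start a run from $x_1$, and repeat the following for $n\ge1$.
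>
> **Step 1.** Compute
> $$\beta_n=\max\Big\{\tau_n,\frac1{1+\ln A_n}\Big\},\qquad b_n=\frac{\beta_n\,Gx_n}{\max\{1,\|Gx_n\|\}},\qquad\eta_n=\beta_n^2.$$
> **Step 2.** Perform (3.2).

The next three lemmas apply to every run.

**Lemma 3.1.** *Let $f'$ have modulus $\omega$ near $\bar x\in\overline{\operatorname{dom}g}$. There are $R,\kappa>0$, independent of the input of Linesearch 3.1, such that every trial with*
$$\|w-\bar x\|\le R,\qquad\alpha\le\kappa\lambda\big(\sqrt{\eta\gamma^3}\big)$$
*is accepted. Moreover, Linesearch 3.1 always terminates.*

*Proof.* Choose $R,M>0$ such that the modulus inequality and the bound $\|f'\|\le M$ hold on the closed ball of radius $2R$ about $\bar x$. By (P2), there is $\bar\alpha>0$ such that $\alpha\le\bar\alpha$ and $\|w-\bar x\|\le R$ imply
$$\|x^+-\bar x\|\le R+\alpha M+\|\operatorname{prox}_{\alpha g}\bar x-\bar x\|\le2R.$$
Let $\kappa=\min\{1/2,\bar\alpha/\lambda(1)\}$, $s=\sqrt{\eta\gamma^3}\le1$ and $r=\|x^+-w\|$. A trial as in the statement has $\alpha\le\bar\alpha$ and $\omega(s)/s\le1/(2\alpha)$.

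If $r=0$, then (3.1) is trivial. Otherwise, convexity and the two monotonicity properties of a modulus give
$$f(x^+)-f(w)-\langle f'(w),x^+-w\rangle\le r\omega(r)\le\max\{r,s\}^2\frac{\omega(s)}s\le\frac{r^2+s^2}{2\alpha}.$$
Since $s^2/\alpha=\gamma\eta/A^+$, (3.1) holds.

For termination, take $\bar x=x$ and a constant modulus $L$, as provided by (P1). As $\gamma\downarrow0$, we have $w\to x$ and $\alpha/\lambda(s)=LA^+\sqrt{\gamma/\eta}\to0$. $\square$

We use two energies that are familiar from the analysis of accelerated methods; compare [14]. With $d_n:=\|z_n-x_{n-1}\|$, set
$$E_n:=A_n\Delta(x_n)+\tfrac12\|z_n-x^*\|^2,\qquad W_n:=A_n\Delta(x_n)+\tfrac12d_n^2.$$

**Lemma 3.2.** *Every run satisfies*
$$E_{n+1}\le(1-\gamma_n/2)A_n\Delta(x_n)+\tfrac12\|u_n-x^*\|^2+\gamma_n\eta_n, \tag{3.4}$$
$$W_{n+1}\le(1+\gamma_n/2)A_n\Delta(x_n)+\tfrac12\|u_n-x_n\|^2+\gamma_n\eta_n. \tag{3.5}$$

*Proof.* The point $x_{n+1}$ minimizes the $\alpha_n^{-1}$-strongly convex function
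$$q\mapsto f(w_n)+\langle f'(w_n),q-w_n\rangle+g(q)+\frac{\|q-w_n\|^2}{2\alpha_n}.$$
By (3.1) and the subgradient inequality, every $q\in\operatorname{dom}g$ therefore satisfies
$$\Delta(x_{n+1})\le\Delta(q)+\frac{\|w_n-q\|^2-\|x_{n+1}-q\|^2}{2\alpha_n}+\frac{\gamma_n\eta_n}{A_{n+1}}.$$
Take $q=(1-\gamma_n)x_n+\gamma_ny$ with $y\in\operatorname{dom}g$. Then $w_n-q=\gamma_n(u_n-y)$ and $x_{n+1}-q=\gamma_n(z_{n+1}-y)$. Multiplying by $A_{n+1}$ and using convexity, we get
$$A_{n+1}\Delta(x_{n+1})+\tfrac12\|z_{n+1}-y\|^2\le A_{n+1}\big[(1-\gamma_n)\Delta(x_n)+\gamma_n\Delta(y)\big]+\tfrac12\|u_n-y\|^2+\gamma_n\eta_n.$$
The choice $y=x^*$ gives (3.4), because $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$. The choice $y=x_n$ gives (3.5). $\square$

**Lemma 3.3.** *Let $\omega$ be a modulus and $\kappa>0$. Suppose that in each iteration $n\ge n_0$ of a run, every trial with $\alpha\le\kappa\lambda(\sqrt{\eta_n\gamma^3})$ is accepted. Then there are $c,C>0$ such that, for all $n\ge1$,*
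$$A_{n+1}\ge c\,n^2\lambda\big(\sqrt{\eta_n}\,n^{-3/2}\big), \tag{3.6}$$
*and the first $n$ iterations contain at most $C+\log_2(1/\eta_n)+3\sqrt n$ rejected trials. If $n_0=1$, then $c$ and $C$ depend only on $\kappa$ and $\omega(1)$.*

*Proof.* Since $A_i\ge\frac23A_{i+1}$,
$$\sqrt{A_{i+1}}-\sqrt{A_i}\ge\frac{\gamma_iA_i}{4\sqrt{A_{i+1}}}\ge\frac{\sqrt{\alpha_i}}6. \tag{3.7}$$
The numbers $r_i:=\sqrt{\eta_i\gamma_i^3}\le1$ are nonincreasing. Choose $0<c_0\le\min\{\kappa/8,\,1/(36\lambda(1))\}$ such that
$$\alpha_i\ge c_0\lambda(r_i) \tag{3.8}$$
for $i<n_0$. If $n_0=1$, take $c_0$ equal to this minimum. We prove (3.8) for $i\ge n_0$ by induction. One of the following cases occurs.

- The trial $2\gamma_i$ was rejected in iteration $i$. Its stepsize is at most $8\alpha_i$ and exceeds $\kappa\lambda(\sqrt8\,r_i)\ge\kappa\lambda(r_i)$.
- We have $\gamma_i=i^{-1/2}$. Since $\sqrt{\alpha_l}\ge\gamma_l\ge\gamma_i$ for $l\le i$, (3.7) gives $\sqrt{A_{i+1}}\ge i\gamma_i/6$. Hence $\alpha_i\ge1/36$.
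- We have $i\ge2$ and $\gamma_i=\gamma_{i-1}$. Then $\alpha_i\ge\alpha_{i-1}\ge c_0\lambda(r_{i-1})\ge c_0\lambda(r_i)$.

In each case (3.8) follows. Dividing it by $\gamma_n^2$ at $i=n$ gives
$$A_{n+1}\ge\frac{c_0\sqrt{\eta_n/\gamma_n}}{\omega(r_n)}. \tag{3.9}$$

Let $s=\sqrt{\eta_n}\,n^{-3/2}$. If $\gamma_n\ge1/n$, then $r_i\ge s$ for all $i\le n$, and (3.7) and (3.8) give $A_{n+1}\ge c_0n^2\lambda(s)/36$. If $\gamma_n<1/n$, then $r_n<s$, and (3.9) gives $A_{n+1}\ge c_0\sqrt{n\eta_n}/\omega(s)=c_0n^2\lambda(s)$. This proves (3.6).

Each rejection halves $\gamma$, and $\gamma$ never increases. So there are at most $\log_2(1/\gamma_n)$ rejections. Finally, $\ln A_{n+1}\le\frac12\sum_{i\le n}i^{-1/2}\le\sqrt n$, and (3.9) yields
$$1/\gamma_n\le(\omega(1)/c_0)^2\,\eta_n^{-1}e^{2\sqrt n}.$$
Taking logarithms completes the proof. $\square$

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3. Then:*

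1. *$x_n\to x^*$ and $\Delta(x_n)\to0$.*
2. *The first $n$ iterations use $n+O(\sqrt n)$ trials.*
3. *If $f'$ has modulus $\omega$ near $x^*$, then*
$$\Delta(x_{n+1})=o\Big(\frac{\omega(\tau_nn^{-3/2})}{\tau_n\sqrt n}\Big).$$
*In particular, $\Delta(x_{n+1})=o(\rho_n/\tau_n)$, and $\Delta(x_n)=o(n^{-2})$ if $f'$ is Lipschitz near $x^*$.*

*Proof.* **Step 1: $\sum_n\gamma_n=\infty$.** Suppose not. Since $\|b_n\|\le1$ and $\eta_n\le1$, (3.4) gives $E_{n+1}\le(1+\gamma_n)E_n+2\gamma_n$. Hence $\{E_n\}$ and $\{z_n\}$ are bounded, and so is $\{A_n\}$. By (3.3), $\{x_n\}$ is bounded and $\sum_n\|x_{n+1}-x_n\|<\infty$. Thus $x_n\to\bar x$ for some $\bar x\in\overline{\operatorname{dom}g}$.

Every trial of iteration $n$ has $\gamma\le\gamma_{n-1}\to0$, so the trial points $w$ tend to $\bar x$ uniformly. Apply Lemma 3.1 at $\bar x$ with a constant modulus $L$. For large $n$, a trial is accepted whenever $LA^+\sqrt{\gamma/\eta_n}\le\kappa$.

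Since $A^+$ is bounded and $\eta_n\ge1/n$, there are $a\in(0,1]$ and $n_1$ such that, for $n>n_1$, all trials with $\gamma\le2a/n$ are accepted. Therefore $\gamma_n\ge\min\{\gamma_{n-1},a/n\}$. By induction, $\gamma_n\ge\min\{\gamma_{n_1},a/n\}$, which contradicts summability.

It follows that $A_n\to\infty$ and $\beta_n\to0$. With $\ell_n=1+\ln A_n$, we have $\gamma_n\beta_n\ge(\ell_{n+1}-\ell_n)/\ell_n\ge\ln\ell_{n+1}-\ln\ell_n$. Hence
$$\sum_n\gamma_n\beta_n=\infty. \tag{3.10}$$

**Step 2: a combined energy inequality.** By (3.3),
$$\|z_n-x_n\|=(1-\gamma_{n-1})d_n\le(1-\gamma_n)d_n.$$
Since $\|b_n\|\le\beta_n$, this gives
$$\|u_n-x_n\|^2\le(1-\gamma_n)d_n^2+\gamma_n\beta_n^2,\qquad\langle b_n,z_n-x^*\rangle\ge\beta_n\psi(x_n)-\beta_nd_n.$$
Lemma 3.2 now yields
$$\begin{aligned}E_{n+1}&\le E_n-\gamma_n\big[\tfrac12A_n\Delta(x_n)+\beta_n\psi(x_n)-\beta_nd_n-\tfrac32\beta_n^2\big],\\ W_{n+1}&\le W_n-\gamma_n\big[-\tfrac12A_n\Delta(x_n)+\tfrac12d_n^2-\tfrac32\beta_n^2\big].\end{aligned}$$
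Put $V_n:=2E_n+W_n$. Using $2\beta_nd_n\le d_n^2/4+4\beta_n^2$, we obtain
$$V_{n+1}\le V_n-\gamma_nD_n,\qquad D_n:=\tfrac12W_n+2\beta_n\psi(x_n)-9\beta_n^2. \tag{3.11}$$
By Lemma 2.2(1), $\psi(x_n)\ge-K(1+W_n)$. Since $\beta_n\to0$, for all large $n$ we have
$$D_n\ge\tfrac14W_n-(2K+9)\beta_n. \tag{3.12}$$

**Step 3: $V_n\to0$.** Fix $\varepsilon>0$ and take $\delta$ from Lemma 2.2(2). Note that $V_n\le5W_n+2\|x_n-x^*\|^2$. If $n$ is sufficiently large and $V_n\ge7\varepsilon^2$, there are two possibilities.

- If $W_n\ge\varepsilon^2$, then (3.12) gives $D_n\ge\delta\beta_n$.
- If $W_n<\varepsilon^2$, then $\|x_n-x^*\|\ge\varepsilon$ and $\Delta(x_n)\le\varepsilon^2/A_n\le\delta$. Hence $D_n\ge2\delta\beta_n-9\beta_n^2\ge\delta\beta_n$.

So there is $n_2$ such that, for $n\ge n_2$,
$$V_n\ge7\varepsilon^2\quad\Longrightarrow\quad V_{n+1}\le V_n-\delta\gamma_n\beta_n.$$
By (3.11) and (3.12), we may also assume that $V_{n+1}\le V_n+\varepsilon^2$ for all $n\ge n_2$. By (3.10), some $n\ge n_2$ has $V_n<7\varepsilon^2$. By induction, all later terms are at most $8\varepsilon^2$. Thus $V_n\to0$, and consequently
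$$z_n\to x^*,\qquad x_n\to x^*,\qquad A_n\Delta(x_n)\to0. \tag{3.13}$$
This proves part 1.

**Step 4: cost and rate.** By (3.13) and $b_n\to0$, the trial points $w$ tend to $x^*$ uniformly. By Lemma 3.1, the hypothesis of Lemma 3.3 holds for every modulus of $f'$ near $x^*$. Such a modulus exists by (P1), and $\eta_n\ge1/n$, so part 2 follows. Since $\sqrt{\eta_n}\ge\tau_n$, (3.6) gives $A_{n+1}\ge cn^2\lambda(\tau_nn^{-3/2})$. Together with (3.13), this proves part 3. $\square$

The factor $1/\tau_n$ may grow as slowly as we wish. To remove it, the tolerance should match the unknown distance to $x^*$. We therefore add short runs, anchored at the current iterate as in Halpern's method [18], with geometrically spaced tolerances. Copies of a method with geometrically spaced accuracies are also used in [19]. Our rule for choosing among them is modelled on Lepski's principle [20].

> **Algorithm 4** (Algorithm 3 with refinement).
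>
> Run Algorithm 3. For each $N=2^m$ with $m\ge1$, put $p=x_N$ and perform the following steps. They do not alter the main run.
>
> **Step 1.** For $j=1,\dots,m$, start a new run $(x_i^j,z_i^j,A_i^j)$ from $p$, with directions $b_i^j=z_i^j-p$ and constant tolerance $8^{-j}$. Stop it after $2^{m-j}$ iterations, or interrupt it as soon as more than $N^{2/3}$ of its trials have been rejected. Let $q_j$ and $B_j$ be its last values of $x_i^j$ and $A_i^j$.
>
> **Step 2.** Let $J$ be the largest $j$ such that
> $$h(q_j)\le\min_{1\le l\le m}h(q_l)+\frac{3\cdot8^{-j}}{B_j}. \tag{3.14}$$
> **Step 3.** Set $y_n=q_J$ for $N\le n<2N$.

An index that minimizes $h(q_l)$ satisfies (3.14), so $J$ is well defined.

**Theorem 3.2 (Main theorem).** *Under Assumption 1.1, let $\{y_n\}$ be generated by Algorithm 4. Then:*

1. *$y_n\to x^*$.*
2. *For every modulus $\omega$ of $f'$ near $x^*$,*
$$h(y_n)-\min h=o\big(n^{-1/2}\omega(n^{-3/2})\big).$$
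*In particular, the gap is always $o(n^{-1/2})$. It is $o(n^{-(1+3\nu)/2})$ if $f'$ is $\nu$-Hölder near $x^*$, where $0<\nu\le1$.*
3. *Computing $y_2,\dots,y_n$ takes at most $3n+o(n)$ trials, $n$ evaluations of $G$ and $O(\log^2n)$ evaluations of $h$.*

*Proof.* At stage $m$, let $e_m:=\Delta(p)+\|p-x^*\|^2$. By Theorem 3.1, $e_m\to0$.

Consider run $j$ and omit its superscript. We have $u_i=(1-\gamma_i)z_i+\gamma_ip$. So (3.4) and convexity of the squared norm give
$$E_{i+1}\le(1-\gamma_i/2)E_i+(\gamma_i/2)(e_m+2\cdot8^{-j}).$$
Since $E_1\le e_m$, it follows that $E_i\le e_m+2\cdot8^{-j}$ for all $i$, even if the run is continued indefinitely. All iterates $x_i$ and all trial points $w$ are convex combinations of $p=z_1,z_2,\dots$. Therefore every such point $v$ satisfies
$$\|v-x^*\|^2\le2e_m+4\cdot8^{-j}. \tag{3.15}$$
The energy bound also gives
$$\Delta(q_j)\le(e_m+2\cdot8^{-j})/B_j. \tag{3.16}$$

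Let $\omega$ be a modulus of $f'$ near $x^*$; one exists by (P1). Take $R,\kappa$ from Lemma 3.1 at $x^*$, and take $c,C$ from Lemma 3.3 with $n_0=1$. Fix any integer $k\ge1$ with $6\cdot8^{-k}\le R^2$. Let $m\ge k$ be so large that
$$e_m\le8^{-k},\qquad C+3m+3\sqrt N\le N^{2/3}.$$

For $k\le j\le m$, (3.15) places all trial points $w$ of run $j$ within distance $R$ of $x^*$. Hence Lemma 3.3 applies with $n_0=1$. Its bound on the rejections shows that run $j$ is not interrupted. Since $8^{-j/2}(2^{m-j})^{-3/2}=N^{-3/2}$, (3.6) gives
$$B_j\ge c\,4^{-j}N^2\lambda(N^{-3/2})=\frac{c\,4^{-j}}{\rho_N}\qquad(k\le j\le m). \tag{3.17}$$

By (3.16), $\Delta(q_k)\le3\cdot8^{-k}/B_k$. Since $h(q_l)\ge\min h$ for all $l$, the index $k$ satisfies (3.14). Thus $J\ge k$. From (3.15), (3.14) and (3.17), we obtain
$$\|q_J-x^*\|^2\le6\cdot8^{-k},\qquad\Delta(q_J)\le\Delta(q_k)+\frac{3\cdot8^{-J}}{B_J}\le\frac6c\,2^{-k}\rho_N.$$
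For $N\le n<2N$ we have $\rho_N\le4\rho_n$. Consequently
$$\limsup_n\|y_n-x^*\|^2\le6\cdot8^{-k},\qquad\limsup_n\frac{\Delta(y_n)}{\rho_n}\le\frac{24}c\,2^{-k}.$$
The constant $c$ does not depend on $k$. Letting $k\to\infty$ proves parts 1 and 2.

Stage $m$ uses fewer than $2^m$ accepted trials, at most $m(2^{2m/3}+1)$ rejected trials and $m$ values of $h$. Summing over $2^m\le n$ and adding the cost in Theorem 3.1(2) proves part 3. $\square$

We now return to problems (1.1) and (1.2).

**Theorem 3.3.** *Assume only (A1) and (A2). All conclusions of Theorems 3.1 and 3.2 hold in each of the following settings.*

1. *$F$ is a contraction, $G=I-F$ and $x^*=P_\Gamma F(x^*)$.*
2. *$\phi:\mathcal H\to\mathbb R$ is continuous and convex, $Gx\in\partial\phi(x)$, and $x^*$ solves (1.1). In addition, either $\phi$ is strongly convex, or $\dim\mathcal H<\infty$ and the solution is unique.*

*In the second setting, also $\phi(y_n)\to\min_\Gamma\phi$.*

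*Proof.* Lemma 2.1 verifies (A3). The last assertion follows from the continuity of $\phi$. $\square$

Finally, we show that Theorem 3.2 is sharp, already for $g=0$ and $\phi=\frac12\|\cdot\|^2$. A *deterministic first-order method* is a rule that produces points $\xi_1,\xi_2,\dots$, where $\xi_i$ depends only on the pairs $(f(\xi_l),\nabla f(\xi_l))$ with $l<i$. Its outputs are counted among these points.

Each block in the proof is a smoothed resisting-oracle function in the manner of [21, 22]. For the passage from finite-horizon lower bounds to asymptotic ones in Hilbert space, see Hinder and Jiang [15]. We give a direct proof for an arbitrary modulus.

**Theorem 3.4.** *Let $\mathcal H=\ell^2$ and $g=0$. Fix a modulus $\omega$, a positive sequence $\varepsilon_n\to0$ and a deterministic first-order method. There is a convex $f$ with $\Gamma\ne\emptyset$, whose gradient is uniformly continuous and has modulus $\omega$ on all of $\mathcal H$, such that for infinitely many $n$,*
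$$\min_{i\le n}\Delta(\xi_i)\ge\varepsilon_n\rho_n\qquad\text{and}\qquad\min_{i\le n}\operatorname{dist}(\xi_i,\Gamma)\ge\varepsilon_n.$$

*Proof.* **Step 1: the function.** Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_k}\le8^{-k}$, and put $\delta_k=2^{-k}n_k^{-3/2}$. Write $\mathcal H$ as an orthogonal sum of subspaces $\mathcal H_k$, $k\ge1$, with $\dim\mathcal H_k=4n_k$. For orthonormal vectors $e_{k,1},\dots,e_{k,2n_k}\in\mathcal H_k$, to be chosen in Step 2, define
$$\Psi_k(x)=\max\Big\{0,\ \max_{1\le l\le2n_k}\big[\langle e_{k,l},x\rangle+(10n_k-4l)\delta_k\big]\Big\}.$$
Let $\widetilde\Psi_k$ be the envelope in (P3) with parameter $\delta_k$, and set
$$f=\sum_{k\ge1}2^{-k-1}\omega(\delta_k)\widetilde\Psi_k.$$

We have $0\le\widetilde\Psi_k(x)\le\|x\|+10$ and $\omega(\delta_k)\le\omega(1)$. So the series converges, and the series of gradients converges uniformly. Hence $f$ is convex and differentiable, and $\nabla f$ is uniformly continuous. For $r=\|x-y\|>0$,
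$$\|\nabla f(x)-\nabla f(y)\|\le\sum_k2^{-k-1}\omega(\delta_k)\min\{2,r/\delta_k\}\le\omega(r).$$
The vector $\bar x=-10\sum_kn_k\delta_k\sum_le_{k,l}$ has squared norm $200\sum_k4^{-k}<\infty$, and every $\Psi_k$ vanishes at $\bar x$. Thus $\min f=0$ and $\Gamma=\bigcap_k\{\Psi_k=0\}$.

**Step 2: choice of the vectors.** Suppose that the first $i-1$ answers have been given, so that $\xi_i$ is determined. For every $k$ with $i\le2n_k$, choose a unit vector $e_{k,i}\in\mathcal H_k$ orthogonal to $\xi_1,\dots,\xi_i$ and to $e_{k,1},\dots,e_{k,i-1}$. This is possible because $2i-1<4n_k$. Answer the query with the function obtained from $f$ by restricting each inner maximum to $l\le\min\{i,2n_k\}$.

These answers agree with the final $f$. Indeed, let $i<l\le2n_k$ and $\|y-\xi_i\|\le2\delta_k$. Both $e_{k,i}$ and $e_{k,l}$ are orthogonal to $\xi_i$, so
$$\langle e_{k,l},y\rangle-4l\delta_k\le-(4i+2)\delta_k\le\langle e_{k,i},y\rangle-4i\delta_k.$$
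Thus the restriction does not change $\Psi_k$ within distance $2\delta_k$ of $\xi_i$. By (P3), it does not change $\widetilde\Psi_k$ within distance $\delta_k$ of $\xi_i$. The values and gradients at $\xi_i$ therefore agree term by term.

**Step 3: the estimates.** Let $n=n_k$ and $i\le n$. Then $\widetilde\Psi_k(\xi_i)\ge(10n-4i-\frac12)\delta_k\ge5n\delta_k$. Since $\omega(\delta_k)\ge2^{-k}\omega(n^{-3/2})$,
$$\Delta(\xi_i)\ge2^{-k-1}\omega(\delta_k)\,5n\delta_k\ge8^{-k}\rho_n\ge\varepsilon_n\rho_n.$$
For $n<l\le2n$, every $x\in\Gamma$ satisfies $\langle e_{k,l},x\rangle\le-2n\delta_k$, whereas $\langle e_{k,l},\xi_i\rangle=0$. Hence
$$\operatorname{dist}(\xi_i,\Gamma)\ge2n^{3/2}\delta_k=2^{1-k}\ge\varepsilon_n.\qquad\square$$

**Remark 3.1.** Since $n^2\rho_n$ is nondecreasing and $\rho_n$ is nonincreasing, a constant factor in the number of oracle calls changes $\rho_n$ by at most a constant factor. Theorem 3.4 therefore shows that the $o(1)$ factor in Theorem 3.2(2) cannot be replaced by any prescribed null sequence, even for a method that knows $\omega$. It also shows that no rate can be added to Theorem 3.2(1). The functions constructed above satisfy the smoothness assumption of [5].

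## 4. Applications

In [5], an extreme learning machine is trained for data classification by solving (1.1) with a least squares loss. Our results allow losses that are less sensitive to outliers. Let $\mathbf H$ be the hidden layer output matrix and $\mathbf T$ the vector of targets. For $1\le p\le2$, $\mu>0$ and $\mu'\ge0$, set
$$f(u)=\|\mathbf Hu-\mathbf T\|_p^p,\qquad g(u)=\mu\|u\|_1,\qquad\phi(u)=\tfrac12\|u\|_2^2+\mu'\|u\|_1.$$
The model in [5] is the case $p=2$, $\mu'=0$.

The function $f+g$ is coercive, $\phi$ is strongly convex, and $f'$ has modulus $Lr^{p-1}$ for some $L>0$. By Theorem 3.3, Algorithm 4 converges to the unique bilevel solution, with the following guarantees.

| Loss | Regularity of $f'$ | Inner gap |
|---|---|---|
| $p=2$ | Lipschitz | $o(n^{-2})$ |
| $1<p<2$ | $(p-1)$-Hölder | $o(n^{-(3p-2)/2})$ |
| $p=1$ | bounded | $o(n^{-1/2})$ |

The same algorithmic parameters serve in all three cases, and no estimate of $\|\mathbf H\|$ is needed. These are theoretical guarantees, and we report no experiments. The lower bound in Theorem 3.4 is infinite-dimensional and does not exclude faster rates for these particular models.

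## 5. Conclusions

Strong viscosity selection needs neither differentiability of the inner function nor a lower bound on the stepsizes. The single-loop Algorithm 3 converges strongly for every continuous convex $f$ and attains the optimal inner rate up to an arbitrarily slowly growing factor. Algorithm 4 removes that factor with asymptotically at most three times as many trials. Its rate $o(n^{-1/2}\omega(n^{-3/2}))$ is best possible among deterministic first-order methods for every modulus $\omega$. The rates are asymptotic, and we leave open whether this rate can be attained for every modulus without auxiliary runs.

## References

[1] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[2] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

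[3] Shehu, Y.; Vuong, P. T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), 1–19.

[4] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

[5] Sae-jia, P.; Suantai, S. A double inertial fixed point algorithm with linesearch and its application to machine learning for data classification. *Carpathian J. Math.* **42** (2026), no. 2. DOI: 10.37193/CJM.2026.02.02.

[6] Merchav, R.; Sabach, S.; Teboulle, M. Dynamic FISTA for convex composite bi-level optimization. arXiv:2407.21221.

[7] Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.

[8] Li, H.; He, X.; Xiao, Y. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930.

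[9] Latafat, P.; Themelis, A.; Villa, S.; Patrinos, P. On the convergence of proximal gradient methods for convex simple bilevel optimization. arXiv:2305.03559.

[10] Helou, E. S.; Simões, L. E. A. $\epsilon$-subgradient algorithms for bilevel convex optimization. arXiv:1703.02648.

[11] Nesterov, Yu. Universal gradient methods for convex optimization problems. *Math. Program.* **152** (2015), 381–404.

[12] Nesterov, Yu. Universal complexity bounds for universal gradient methods in nonlinear optimization. arXiv:2509.20902.

[13] Kuruzov, I.; Vyguzov, A.; Dorofeev, I.; Gasnikov, A. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.

[14] Attouch, H.; Peypouquet, J. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* **26** (2016), 1824–1834.

[15] Hinder, O.; Jiang, Y. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.

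[16] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[17] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[18] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[19] Renegar, J.; Grimmer, B. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.* **22** (2022), 211–256.

[20] Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** (1990), 454–466.

[21] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.
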